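# The Exact Trade-Off between Delay and Inter-Event Time for the Zero-Gradient-Sum Algorithm with Symmetric Triggering on Switching Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye (2022) gave a sufficient delay bound for the event-triggered zero-gradient-sum algorithm on switching balanced digraphs. We determine the worst-case trade-off between the delay bound $d$ and the minimum inter-event time $T$ for this algorithm. Let the costs be twice continuously differentiable and $m$-strongly convex, and let the gain be $\gamma$. Let the graphs be balanced and uniformly jointly connected, with degrees at most $\Delta$. Put $\Theta=m/(\gamma\Delta)$ and $r=d \bmod T$. If $2d+T+r(T-r)/\Theta<\Theta$, a local triggering rule with inter-event times at least $T$ gives exponential convergence, however fast the delays vary. If the inequality is strictly reversed, every deterministic causal rule that guarantees $T$ and is invariant under relabelling and rotation diverges on some large network. For Ye's own triggering rule we obtain exponential convergence under a weaker condition, with no bound on the derivative of the delay.

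## Keywords

Distributed Convex Optimization, Zero-Gradient-Sum Algorithm, Event-Triggered Communication, Minimum Inter-Event Time, Time-Varying Delays, Switching Directed Network

## 1. Introduction

Many estimation, learning and dispatch tasks require $N$ networked agents to compute

$$x^*=\arg\min_{x\in\mathbb R^n}\sum_{i=1}^N f_i(x),\tag{1}$$

where the strongly convex cost $f_i$ is known only to agent $i$. In the zero-gradient-sum (ZGS) algorithm of Lu and Tang [1], each agent starts at its own minimizer. The agents then seek agreement while their gradients keep summing to zero.

Chen and Ren [2] treated event-triggered ZGS on directed networks. Guo and Chen [3] allowed delays and switching with continuous communication. Delays were combined with triggering in [4] for undirected graphs and in [5] for directed graphs. Ye [6] considered all these features together. Theorem 1 of [6] asserts asymptotic convergence without Zeno behavior if every graph is balanced and strongly connected, the common delay satisfies $\dot\tau\le h<1$, and the delay lies below a spectral bound. On a directed cycle that bound is $O(N^{-2})$. No uniform lower bound on the inter-event times is obtained.

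Size-independent conditions come from passivity theory. Proskurnikov and Mazo [7] proved that integrators with constant delays synchronize on a fixed strongly connected digraph if delay times degree is below $1/2$. Passivity was used for event-triggered and sampled optimization on jointly connected balanced digraphs in [8] [9]. A minimum inter-event time is commonly enforced by checking the trigger periodically [10]. Sufficient conditions on sampling and delay together appear in [11] [12], and quadratic constraints for sample-and-hold links in [13]. Algorithms with auxiliary variables, such as [14], tolerate any bounded delay if the step size is small enough.

To our knowledge, these works leave open how long an inter-event time can be guaranteed for a given gain and delay. We answer this for the ZGS algorithm. With the notation of the abstract, the dividing inequality is

$$2d+T+\frac{r(T-r)}{\Theta}<\Theta .\tag{2}$$

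The contributions are as follows.

1) Under (2), a periodically checked local trigger gives exponential convergence on balanced, uniformly jointly connected digraphs (Theorem 1). The agents may have different periods, clock phases and delays, and the delays need only be measurable.

2) If (2) is strictly reversed, no deterministic, causal, symmetric rule with inter-event times at least $T$ works on all such networks (Theorem 2). This includes dynamic, self-triggered and centralized rules. The counterexample has quadratic costs in the plane and a constant delay, and it switches among at most three long cycles. In particular, counting sampling as an extra delay of $T/2$ gives the correct worst-case limit only when $T$ divides $d$.

3) For the unchanged trigger of [6], we prove exponential convergence under a condition that involves neither $h$ nor the spectral gap (Theorem 3). For trigger parameters $\beta_i\le1$, the hypotheses of [6] imply this condition (Proposition 1).

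Section 2 contains the graph facts and an integral inequality. Section 3 states and proves the results, Section 4 evaluates the bounds, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $s_+=\max\{s,0\}$, and $\mathrm i$ is the imaginary unit. A vector without an agent index is the stack of the agents' vectors. An $N\times N$ matrix $A$ acts on stacks as $A\otimes I_n$. We put $\Pi=I_N-\mathbf 1\mathbf 1^T/N$. The constant $C$ may change from line to line.

## 2. Problem Description and Preliminaries

A digraph on $N\ge2$ nodes has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that $i$ hears $j$. The degree of $i$ is $\sum_ja_{ij}$, and the Laplacian is given by $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$. The graph is balanced if $\mathbf 1^T\mathcal L=0$. In that case

$$v^T\mathcal Lv=\tfrac12\sum_{i,j}a_{ij}\|v_i-v_j\|^2.\tag{3}$$

A $C^2$ function $f$ is $m$-strongly convex if $\nabla^2f\ge mI_n$ everywhere, with $m>0$. Its gradient is then a diffeomorphism of $\mathbb R^n$ with a $1/m$-Lipschitz inverse.

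**Definition 1.** Positive numbers $\kappa_1,\dots,\kappa_N$ are *admissible* for a balanced graph if

$$\sum_i\kappa_i^{-1}\|(\mathcal Lv)_i\|^2\le v^T\mathcal Lv\quad\text{for all }v.\tag{4}$$

Part (i) of the next lemma is the estimate used in [7].

**Lemma 1.** *Let the graph be balanced.*

*(i) If node $i$ has degree at most $\Delta_i>0$, then $\kappa_i=2\Delta_i$ are admissible.*

*(ii) Let the graph also be strongly connected. Put $\ell=\|\mathcal L\|$ and $\varepsilon=\inf\{s:\mathcal L\mathcal L^T\le s(\mathcal L+\mathcal L^T)\}$. Let $\lambda_2$ and $\bar\lambda$ be the least nonzero and the largest eigenvalue of $\mathcal L+\mathcal L^T$. Then the least admissible common value of the $\kappa_i$ is $\kappa=2\varepsilon$, and*

$$\ell\le\kappa\le\bar\lambda\le2\ell,\qquad \kappa\le2\ell^2/\lambda_2.\tag{5}$$

**Proof.** By Cauchy–Schwarz, $\|(\mathcal Lv)_i\|^2\le\Delta_i\sum_ja_{ij}\|v_i-v_j\|^2$. With (3) this gives (i).

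For $s>0$, each of the inequalities $\mathcal L\mathcal L^T\le s(\mathcal L+\mathcal L^T)$ and $\mathcal L^T\mathcal L\le s(\mathcal L+\mathcal L^T)$ is equivalent to $\|I-\mathcal L/s\|\le1$. Hence $\kappa=2\varepsilon$. From $\|\mathcal Lv\|^2\le\kappa\|v\|\|\mathcal Lv\|$ we get $\ell\le\kappa$. Twice the maximum degree is a diagonal entry of $\mathcal L+\mathcal L^T$, so (i) gives $\kappa\le\bar\lambda\le2\ell$. Finally, $\|\mathcal Lv\|^2\le\ell^2\|\Pi v\|^2\le(2\ell^2/\lambda_2)v^T\mathcal Lv$. ∎

For $d\ge0$ and $T>0$, write $d=qT+r$ with $q$ an integer and $0\le r<T$. Define

$$\nu(d,T)=\frac12\left[d+\frac T2+\sqrt{\Big(d+\frac T2\Big)^2+r(T-r)}\right].\tag{6}$$

This is the positive root of $\nu^2-(d+T/2)\nu-r(T-r)/4$. Hence (2) is equivalent to $2\nu(d,T)<\Theta$.

**Lemma 2.** *Let $\psi(t)$ be the largest point of a grid $\vartheta+T\mathbb Z$ not exceeding $t-d$, and put $(\mathcal Kv)(t)=\int_{\psi(t)}^tv$. For every real $v\in L^2(\mathbb R)$ with compact support,*

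$$\int v\,\mathcal Kv\le\nu(d,T)\int v^2 .$$

**Proof.** We may take $\vartheta=0$. Let $I_k=[kT,(k+1)T)$ and $S_k=\int_{I_k}v$. For $t\in I_k$, the value $(\mathcal Kv)(t)$ is $\int_{kT}^tv$ plus the sum of those $S_j$ with $t-d<(j+1)T\le t$. Therefore

$$\int v\,\mathcal Kv=\sum_kS_k\Big(\frac12S_k+\int_{(k+1)T}^{(k+1)T+d}v\Big).$$

Let $\bar v=S_k/T$ on $I_k$, and put $a=\|\bar v\|_{L^2}$ and $b=\|v-\bar v\|_{L^2}$. Then $a^2+b^2=\int v^2$ and $\sum S_k^2=Ta^2$. Put

$$\eta_k=\int_{kT}^{kT+r}(v-\bar v)=\int_{I_k}(v-\bar v)\big(1_{[kT,kT+r)}-r/T\big).$$

Cauchy–Schwarz gives $\sum\eta_k^2\le b^2r(T-r)/T$. The inner integral above equals

$$S_{k+1}+\dots+S_{k+q}+(r/T)S_{k+q+1}+\eta_{k+q+1}.$$

Applying Cauchy–Schwarz to each sum over $k$ yields

$$\int v\,\mathcal Kv\le(d+T/2)a^2+\sqrt{r(T-r)}\,ab .$$

The largest eigenvalue of this quadratic form in $(a,b)$ is $\nu(d,T)$. ∎

## 3. Main Results

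**Assumption 1.** The weights are measurable in $t$. Every $\mathcal L(t)$ is balanced, and fixed numbers $\kappa_i$ are admissible for all of them. There are $H,\lambda>0$ such that

$$\int_{t-H}^tv^T\mathcal L(s)v\,ds\ge\lambda\|\Pi v\|^2\quad\text{for all }v\text{ and }t\ge H.$$

This is what we mean by uniform joint connectivity. It covers arbitrary switching among finitely many balanced strongly connected graphs, as in [6]. It also allows every instantaneous graph to be disconnected.

**Assumption 2.** Each $f_i$ is $C^2$ and $m_i$-strongly convex.

Agent $i$ broadcasts at times $0=t_0^i<t_1^i<\cdots$. Put $\hat x_i(t)=x_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$ and $e_i=\hat x_i-x_i$. The delay of agent $i$ is any measurable function $\tau_i(t)\in[0,d_i]$. With

$$u_i(t)=\hat x_i(t-\tau_i(t)),\qquad w(t)=\mathcal L(t)u(t),$$

the algorithm is

$$\dot x_i=-\gamma\big(\nabla^2f_i(x_i)\big)^{-1}w_i,\qquad x_i(0)=\arg\min f_i,\qquad\gamma>0.\tag{7}$$

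For $t<0$ we set $x_i=\hat x_i=x_i(0)$ and $w=0$. Since (7) reads $\frac d{dt}\nabla f_i(x_i)=-\gamma w_i$, the solution is obtained by integration from one event to the next. Balance gives $\sum_i\nabla f_i(x_i(t))=0$.

**Remark 1.** With a common delay, (7) is algorithm (9) of [6]. As there, an agent and its listeners use the same delayed value $u_i(t)$.

If $s_0\le s-d_i$, then $u_i(s)$ is either $\hat x_i(s_0)$ or $x_i(s')$ for some $s'\in(s_0,s]$. In both cases

$$\|x_i(s)-u_i(s)\|\le\frac\gamma{m_i}\int_{s_0}^s\|w_i\|+\|e_i(s_0)\|.\tag{8}$$

This estimate is the reason no regularity of the delay is needed.

We use the following trigger. Agent $i$ has a period $T_i>0$ and a phase $\vartheta_i$. At each positive time $s\in\vartheta_i+T_i\mathbb Z$ it broadcasts if and only if

$$\|e_i(s^-)\|^2\ge\frac{\beta_i^2}{T_i}\int_{s-T_i}^s\|w_i\|^2+ce^{-2\alpha s},\tag{9}$$

where $\beta_i,c\ge0$ and $\alpha>0$. The test uses only information that has already arrived. Broadcasts at positive times are at least $T_i$ apart. If $\vartheta_i=0$, this also holds for the initial broadcast.

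For $\rho\ge0$ and a horizon $t$, write

$$|\varphi|_\rho^2=\int_0^te^{2\rho s}\|\varphi(s)\|^2ds,\qquad Q_\rho=\int_0^te^{2\rho s}u^T\mathcal Lu\,ds.$$

By (4), $\sum_i|w_i|_\rho^2/\kappa_i\le Q_\rho$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Consider a solution of (7) on $[0,t_\infty)$ with finitely many events on compact subintervals. Suppose there are $\theta<1$, $\rho_0>0$ and $C$ such that, for all $t<t_\infty$ and $\rho\in[0,\rho_0]$,*

$$\sum_i\int_0^te^{2\rho s}\|x_i-u_i\|\|w_i\|\,ds\le\theta Q_\rho+C,\qquad|x-u|_\rho^2\le C(Q_\rho+1).\tag{10}$$

*Then $x$ is bounded. If $t_\infty=\infty$, every $x_i$ converges to $x^*$ exponentially.*

**Proof.** We use the function of [1],

$$V=\sum_i\big[f_i(x^*)-f_i(x_i)-\nabla f_i(x_i)^T(x^*-x_i)\big]\ge\sum_i\frac{m_i}2\|x_i-x^*\|^2.$$

Since $\sum_iw_i=0$, we have $\dot V=-\gamma x^Tw=-\gamma u^T\mathcal Lu+\gamma(u-x)^Tw$ almost everywhere. By (10),

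$$e^{2\rho t}V(t)+\gamma(1-\theta)Q_\rho\le C+2\rho\int_0^te^{2\rho s}V\,ds.\tag{11}$$

Taking $\rho=0$ shows that all $x_i$ stay in a fixed ball. Let $\bar M$ bound the Hessians on that ball, and let $\bar x$ be the average of the $x_i$. The gradients sum to zero and $x^*$ solves (1), so replacing $x^*$ by $\bar x$ cannot decrease $V$. Hence $V\le\frac{\bar M}2\|\Pi x\|^2$.

For $s\ge H$ and $s'\in[s-H,s]$, write

$$x(s)=u(s')+[x(s')-u(s')]+[x(s)-x(s')].$$

By (4), $\mathcal L(\cdot)$ is bounded and $\|\dot x\|^2\le Cu^T\mathcal Lu$. Assumption 1 with $v=x(s)$ therefore gives

$$V(s)\le C\int_{s-H}^s\big(u^T\mathcal Lu+\|x-u\|^2\big).$$

Fubini's theorem and (10) now give $\int_0^te^{2\rho s}V\,ds\le C_1(Q_\rho+1)$, with $C_1$ independent of $t$ and of $\rho\le\rho_0$. Choose $\rho\in(0,\rho_0]$ with $2\rho C_1\le\gamma(1-\theta)$. Then (11) shows that $e^{2\rho t}V(t)$ is bounded. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

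$$\kappa_i\Big(\frac\gamma{m_i}\nu(d_i,T_i)+\beta_i\Big)<1,\qquad i=1,\dots,N.\tag{12}$$

*Then algorithm (7) with trigger (9) converges exponentially to $x^*$, for all phases $\vartheta_i$ and all measurable delays $\tau_i(t)\in[0,d_i]$.*

**Proof.** Events cannot accumulate, so $t_\infty=\infty$. Fix $i$, $t$ and $\rho\in[0,\alpha/2]$. Take $\psi$ and $\mathcal K$ from Lemma 2 with parameters $d_i,T_i,\vartheta_i$. Let $v(s)=e^{\rho s}\|w_i(s)\|$ on $[0,t]$ and $v=0$ elsewhere, and put

$$\tilde v(s)=\Big(\frac1{T_i}\int_{\psi(s)-T_i}^{\psi(s)}v^2\Big)^{1/2}.$$

The function $\psi$ takes each grid value on an interval of length $T_i$. Thus $\|\tilde v\|_{L^2}=\|v\|_{L^2}=|w_i|_\rho$.

After the test at a grid point, $\|e_i\|^2$ is at most the right side of (9). At nonpositive grid points $e_i=0$. So (8) with $s_0=\psi(s)$ gives, for $s\in[0,t]$,

$$e^{\rho s}\|x_i(s)-u_i(s)\|\le e^{\rho(d_i+2T_i)}\Big(\frac\gamma{m_i}\mathcal Kv(s)+\beta_i\tilde v(s)\Big)+Ce^{-\alpha s/2}.$$

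Since $\|\mathcal Kv\|_{L^2}\le(d_i+T_i)\|v\|_{L^2}$, the second inequality of (10) follows. Multiplying by $v$ and using Lemma 2, we obtain

$$\int_0^te^{2\rho s}\|x_i-u_i\|\|w_i\|\,ds\le e^{\rho(d_i+2T_i)}\Big(\frac\gamma{m_i}\nu(d_i,T_i)+\beta_i\Big)|w_i|_\rho^2+C|w_i|_\rho.$$

By (12) and Young's inequality, there are $\theta<1$ and $\rho_0>0$ such that the right side is at most $\theta|w_i|_\rho^2/\kappa_i+C$ for all $i$ and $\rho\le\rho_0$. Summing over $i$ gives the first inequality of (10), and Lemma 3 applies. ∎

We now turn to necessity. Fix $\gamma$, and let $\mathcal C(m,\Delta,d)$ be the class of all instances, for any $N$ and $n$, that satisfy Assumptions 1 and 2 with $m_i\ge m$, degrees at most $\Delta$, and delays in $[0,d]$. An instance consists of the costs, the weight functions and the delay functions.

**Definition 2.** A *triggering rule* is a map that assigns to each instance a finite or infinite sequence of broadcast times for each agent, starting at $0$.

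- It is *causal* if the broadcast times in $[0,t)$ depend only on the costs and on the weights and delays on $[0,t]$.
- It is *symmetric* if relabelling the agents permutes the sequences accordingly, and composing all costs with one rotation of $\mathbb R^n$ leaves the sequences unchanged.
- It *guarantees* $T$ if consecutive broadcasts of each agent are always at least $T$ apart.

Such a rule may use the undelayed past of the whole network. Triggers built from norms and inner products, with the same parameters at all agents, are symmetric.

**Theorem 2.** *Let $m,\Delta,\gamma,T>0$ and $d\ge0$ satisfy $2\gamma\Delta\,\nu(d,T)>m$. For every sufficiently large prime $N$ there are $N$ quadratic costs on $\mathbb R^2$ with Hessian $mI_2$, and at most three balanced directed Hamiltonian cycles of degree at most $\Delta$, with the following property.*

*For every causal symmetric rule that guarantees $T$, some switching signal among these cycles makes the solution of (7) with $\tau_i\equiv d$ unbounded. The signal has finitely many switches on bounded intervals.*

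**Proof.** We set up a slowly rotating wave, and we speed it up during the part of each inter-event interval in which an extra broadcast is in transit.

*Step 1: The network.* Since $\nu(d,T)>d$, we can fix $\mu$ with

$$\max\{d,\,m/(2\gamma\Delta)\}\le\mu<\nu(d,T).$$

Write $d=qT+r$ as before, and suppose first that $r>0$. We choose $\iota\in(0,r)$ and rational $a>0$, $b\in(0,1)$ such that, with $r'=r-\iota$ and $g=a(T-\mu(a+b))$,

$$g\ge0,\qquad\delta:=T(d+T/2-\mu)+gr'>0,\qquad T+d-\mu-gq\ge0,\tag{13}$$

and $\iota+r'(1+a/b)<T$.

To see that this is possible, consider $a=(T-r)/(2\mu)$, $b=r/(2\mu)\le1/2$ and $\iota=0$. Then $g=T(T-r)/(4\mu)>0$, and

$$\delta=\frac T\mu\Big[(d+T/2)\mu+\frac{r(T-r)}4-\mu^2\Big]>0$$

because $0<\mu<\nu$. Also $T+d-\mu-gq=T/2+\delta/T-gd/T>T/4$, because $\mu\ge d$. These strict inequalities persist for small $\iota>0$, and then $\iota+r'(1+a/b)=\iota+r'T/r<T$. Finally, perturb $a$ and $b$ to rational values.

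If $r=0$, put $a=b=g=\iota=r'=0$. Then (13) holds because $\mu<d+T/2$.

Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta=e^{2\pi\mathrm i/N}$ and $f_j(x)=\frac m2|x-\zeta^j|^2$. Let $P$ be a common denominator of $a$ and $b$. For $v\in\{1+a,1,1-b\}$, let $\mathcal G_v$ be the graph in which $j$ hears only $j+Pv \pmod N$, with weight $m/(2\gamma\mu)\le\Delta$. For prime $N>P(1+a)$, these graphs are Hamiltonian cycles.

For any switching signal $v(t)$, a cyclic relabelling combined with a rotation maps the instance to itself. A symmetric rule therefore gives all agents the same broadcast times $t_k$, with gaps $T_k=t_{k+1}-t_k\ge T$. (In this proof the subscript of $T_k$ counts events.) Thus $x_j=\zeta^jz$, where $z(0)=1$ and

$$\dot z(t)=\Lambda(v(t))\,\hat z(t-d),\qquad\Lambda(v)=\frac{e^{2\mathrm i\mu\epsilon v}-1}{2\mu}=\mathrm i\epsilon v-\mu\epsilon^2v^2+O(\epsilon^3).\tag{14}$$

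Here $\epsilon=\pi P/(\mu N)$, which is small when $N$ is large.

*Step 2: The switching signal.* Put $r_k=0$ for $k\le q$, and

$$r_k=\Big(r'-\sum_{l=k-q}^{k-1}(T_l-T)\Big)_+\quad\text{for }k>q.$$

If $r_k>0$, let $v=1+a$ for a time $r_k$ starting at $t_k+\iota$, and then $v=1-b$ for a time $ar_k/b$. This excursion ends before $t_k+T$. At all other times let $v=1$.

The definition is not circular. Given $t_0,\dots,t_k$, continue with $v=1$ after the $k$th excursion, and let $t_{k+1}$ be the next broadcast that the rule produces, if there is one. The next excursion changes the signal only from $t_{k+1}+\iota$ on. By causality, it does not alter $t_0,\dots,t_{k+1}$.

Let $I_k=[t_k,t_{k+1})$ and $\xi(t)=\int_0^t(v-1)$. Then $\xi\ge0$ and $\xi(t_k)=0$. If $r_k>0$, then $t_k+\iota+r_k=t_{k-q}+d$, and $\xi=ar_k$ at that time. Hence

$$\int_{I_k}v=T_k,\qquad\int_{I_k}v^2=T_k+a(a+b)r_k,\qquad\int_{t_l}^{t_l+d}v\ge d+ar_{l+q}.\tag{15}$$

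*Step 3: An estimate for bounded gaps.* Put $Z_k=z(t_k)$. For $t\in I_k$ we have $\hat z(t-d)=Z_j$, where $t_j$ is the last broadcast time not exceeding $(t-d)_+$. Here $k-q-1\le j\le k$, and $j=k$ once $t\ge t_k+d$. Define

$$M(t)=t_k-t_j=\sum_{l\ge1:\ t-d<t_l\le t}T_{l-1},\qquad B_k=\int_{I_k}(vM-\mu v^2).$$

The number $B_k$ depends only on $k$ and $T_{k-q-1},\dots,T_k$. Negative indices are omitted throughout. Below, $C$ depends only on the constants fixed before $N$ in Step 1, while $C_G$ and $O_G$ may also depend on a number $G\ge T$.

We claim that, for every infinite sequence of gaps in $[T,G]$ and every $K>q+1$,

$$\sum_{k<K}B_k\ge K\delta-\frac12\sum_{k<K}\big[T_k^2-(T_k-T)^2\big]-C_G.\tag{16}$$

Indeed, $t_l+d<t_K$ for $l\le K-q-1$. So (15) gives

$$\int_0^{t_K}vM\ge\sum_{l=1}^{K-q-1}T_{l-1}(d+ar_{l+q})\ge d\,t_K+Ta\sum_{k<K}r_k-C_G.$$

Subtracting $\mu\int_0^{t_K}v^2$ and using the definition of $r_k$, we get

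$$\sum_{k<K}B_k\ge(d-\mu)t_K+g\sum_{k<K}r_k-C_G\ge\sum_{k<K}\big[(d-\mu)T_k+gr'-gq(T_k-T)\big]-C_G.$$

By (13), the last bracket is at least $\delta-T^2/2-T(T_k-T)$. This proves (16).

*Step 4: An estimate for arbitrary gaps.* Put $R_k=Z_{k+1}/Z_k$ and $\chi_k=\min\{1,\epsilon T_k\}$, and let

$$\Omega_k=\max_{k-q-1\le j\le k}|Z_j/Z_k-1|.$$

On $I_k$, the value $\hat z(t-d)$ differs from $Z_k$ for a time at most $d$. So (14) and (15) give

$$|R_k-1-\mathrm i\epsilon T_k|\le C\epsilon(\epsilon T_k+\Omega_k).\tag{17}$$

If $|R_l|\ge1/2$ for all $l<k$, then $\Omega_k\le2^{q+1}+1$. For small $\epsilon$, (17) then gives $|R_k|\ge(1-C\epsilon)|1+\mathrm i\epsilon T_k|\ge1/2$. By induction these bounds hold for all $k$, and $Z_k\ne0$. If there is a last broadcast $t_k$, then eventually $\dot z=\Lambda(1)Z_k\neq0$, and $z$ is unbounded. We may therefore assume infinitely many broadcasts.

Since $T_k\ge T$, (17) gives $|R_k-1|\le C\epsilon T_k$. Together with $|R_k|\ge1/2$, this gives $|R_k^{-1}-1|\le C\chi_k$. Each $Z_j/Z_k$ is a product of at most $q+1$ factors $R_l^{-1}$. Using this and then (17) again, we obtain

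$$\Omega_k\le C\max_{k-q-1\le l\le k}\chi_l,\qquad\log|R_k|\ge\tfrac12\log(1+\epsilon^2T_k^2)-C\epsilon\max_{k-q-1\le l\le k}\chi_l.\tag{18}$$

*Step 5: Growth.* Let $\epsilon G\le1$. Call a gap *long* if it exceeds $G$. Call $k$ *regular* if none of $T_{k-2q-2},\dots,T_k$ is long. Let $\tilde B_k$ be the quantity of Step 3 for the capped gaps $\min\{T_k,G\}$.

Let $k$ be regular, so that $B_k=\tilde B_k$. By (17) and (18), $R_l=1+\mathrm i\epsilon T_l+O_G(\epsilon^2)$ for $k-q-1\le l<k$. Hence $\hat z(t-d)/Z_k=1-\mathrm i\epsilon M(t)+O_G(\epsilon^2)$ on $I_k$. Substituting in (14) gives

$$R_k=1+\mathrm i\epsilon T_k+\epsilon^2B_k+O_G(\epsilon^3),$$

and therefore

$$\log|R_k|\ge\tfrac12\log(1+\epsilon^2T_k^2)+\epsilon^2\tilde B_k-C_G\epsilon^3.\tag{19}$$

Let $k$ be irregular, and let $T_l$ be the longest of $T_{k-2q-2},\dots,T_k$. Then $\chi_l\ge\epsilon G$. For the capped sequence, $M\le(q+1)G$, and $M$ vanishes after the first $d$ time units of each interval. Thus $\tilde B_k\le CG$, and (18) gives

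$$\log|R_k|\ge\tfrac12\log(1+\epsilon^2T_k^2)+\epsilon^2\tilde B_k-C\chi_l^2/G.\tag{20}$$

Each long gap occurs in (20) for at most $2q+3$ values of $k$.

Sum (19) and (20) over $k<K$, and apply (16) to the capped gaps. If $T_k\le G$, then

$$\tfrac12\log(1+\epsilon^2T_k^2)-\tfrac12\epsilon^2\big[T_k^2-(T_k-T)^2\big]\ge-C_G\epsilon^3.$$

If $T_k>G$, then

$$\tfrac12\log(1+\epsilon^2T_k^2)-\tfrac12\epsilon^2\big[G^2-(G-T)^2\big]\ge\Big(\frac14-\frac TG\Big)\chi_k^2.$$

Consequently, with $C_0$ independent of $G$ and $\epsilon$,

$$\log|Z_K|\ge K\epsilon^2(\delta-C_G\epsilon)+\Big(\frac14-\frac{C_0}G\Big)\sum_{k<K:\ T_k>G}\chi_k^2-C_G\epsilon^2.$$

Fix $G\ge\max\{T,4C_0\}$. Then take $N$ so large that $C_G\epsilon<\delta$ and the earlier smallness requirements hold. None of these choices depends on the rule, and $|Z_K|\to\infty$. ∎

**Corollary 1.** *Let $\Theta=m/(\gamma\Delta)$. Call $T>0$ attainable if some causal symmetric rule guarantees $T$ and makes (7) converge to $x^*$ on every instance of $\mathcal C(m,\Delta,d)$. If $d\ge\Theta/2$, no $T$ is attainable. If $d<\Theta/2$, the supremum of the attainable values is the unique $T^*$ with $2\nu(d,T^*)=\Theta$. In particular,*

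$$T^*=\frac{(\Theta-d)^2}{\Theta+d}\qquad\text{for }0\le d\le\Theta/3.$$

**Proof.** If $2\nu<\Theta$, apply Theorem 1 with $\kappa_i=2\Delta$, $T_i=T$, $\vartheta_i=0$ and a small common $\beta_i$. This rule is causal and symmetric. If $2\nu>\Theta$, apply Theorem 2.

The function $\nu(d,\cdot)$ is continuous. Where $q$ is constant, the radicand in (6) has derivative $T/2+2(q+1)r>0$ with respect to $T$. So $\nu(d,\cdot)$ increases strictly from $d$ to $\infty$. For $T\ge d$ we have $r(T-r)=d(T-d)$, and equality in (2) gives the stated formula. Its value is at least $d$ when $d\le\Theta/3$. ∎

Finally, we consider the continuously monitored trigger of [6]:

$$t_{k+1}^i=\inf\big\{t>t_k^i:\ \|e_i(t)\|^2\ge\beta_i^2\|(\mathcal L(t)\hat x(t))_i\|^2+ce^{-2\alpha t}\big\},\qquad c,\alpha>0.\tag{21}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\kappa_i=\kappa$ and $m_i\ge m$. Let $d_i\le d$, $0\le\beta_i\le\beta$ and $\|\mathcal L(t)\|\le\bar\ell$; one may always take $\bar\ell=\kappa$. Put $p=\kappa\gamma d/m$. If*

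$$p+\kappa\beta+\bar\ell\beta\big(p+\sqrt{2p}\big)<1,\tag{22}$$

*then algorithm (7) with trigger (21) has no Zeno behavior and converges exponentially to $x^*$.*

**Proof.** Let $t_\infty\le\infty$ be the first accumulation time of events. Take $t<t_\infty$ and $\rho\in[0,\alpha/2]$, and put $E=|e|_\rho$ and $W=|w|_\rho/\kappa$. Define

$$J_i(s)=\frac\gamma m\int_{s-d}^s\|w_i\|,\qquad Y_i(s)=\Big(\sum_{k\ge1:\ s-d<t_k^i\le s}\|e_i(t_k^{i-})\|^2\Big)^{1/2}.$$

Then $|J|_\rho\le e^{\rho d}pW$. From (8) with $s_0=s-d$,

$$|x-u|_\rho\le e^{\rho d}(pW+E).\tag{23}$$

Next, $\|\hat x_i-u_i\|\le Y_i+J_i$. Indeed, the first jump of $\hat x_i$ in $(s-\tau_i(s),s]$ has size at most $Y_i(s)$, and the later jumps together have size at most $J_i(s)$.

The error $e_i$ vanishes at each event, and $\dot e_i=-\dot x_i$ between events. Integrating the derivative of $e^{2\rho s}\|e_i\|^2$ over each inter-event interval gives

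$$\sum_{0<t_k^i\le t}e^{2\rho t_k^i}\|e_i(t_k^{i-})\|^2\le\int_0^te^{2\rho s}\Big(\frac{2\gamma}m\|e_i\|\|w_i\|+2\rho\|e_i\|^2\Big)ds.$$

Each jump contributes to $Y_i$ for a time $d$. Hence $|Y|_\rho^2\le e^{2\rho d}(2pEW+2\rho dE^2)$.

Now use (21), the identity $\mathcal L\hat x=w+\mathcal L(\hat x-u)$, and $2\sqrt{EW}\le E+W$. We obtain

$$E\le\kappa\beta W+\bar\ell\beta e^{\rho d}\Big(pW+\sqrt{p/2}\,(E+W)+\sqrt{2\rho d}\,E\Big)+C.$$

Put $\omega=\bar\ell\beta\sqrt{p/2}$, which is less than $1/2$. At $\rho=0$ the inequality reads

$$(1-\omega)E\le(\kappa\beta+\bar\ell\beta p+\omega)W+C.$$

By (22), the coefficient of $W$ is less than $1-p-\omega\le(1-p)(1-\omega)$. The coefficients are continuous in $\rho$. So (23) gives $|x-u|_\rho\le\theta'W+C$ for some $\theta'<1$ and all small $\rho\ge0$. Since $|w|_\rho^2\le\kappa Q_\rho$, the Cauchy–Schwarz and Young inequalities give (10).

By Lemma 3, $x$ is bounded on $[0,t_\infty)$, and hence so are $u$ and $\dot x$. By (21),

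$$\sqrt c\,e^{-\alpha t_{k+1}^i}\le\|x_i(t_{k+1}^i)-x_i(t_k^i)\|\le C(t_{k+1}^i-t_k^i).$$

Events therefore cannot accumulate in finite time. Thus $t_\infty=\infty$, and Lemma 3 gives exponential convergence. ∎

In the notation of Lemma 1(ii), with $S=1-2\hat\beta\ell^2$ and $0\le h<1$, Theorem 1 of [6] requires each graph of a finite balanced strongly connected family to satisfy

$$\hat\beta<\frac{\lambda_2}{2\ell^2(\lambda_2+\bar\lambda)},\qquad d\le\frac{m^2(1-h)(\lambda_2S-2\hat\beta\bar\lambda\ell^2)}{4\varepsilon m^2(1-h)\lambda_2S+8\gamma^2\ell^2}.\tag{24}$$

There $\hat\beta=\max_i\beta_i$ serves as an upper bound for the $\beta_i^2$, which is valid when all $\beta_i\le1$.

**Proposition 1.** *If (24) holds for each graph, then (22) holds with $\beta=\sqrt{\hat\beta}$, where $\kappa$ and $\bar\ell$ are the maxima of $2\varepsilon$ and $\ell$ over the family. Moreover, (24) forces $p\le1/(4\sqrt2)$.*

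**Proof.** The first inequality of (24) gives $\bar\ell\beta<1/2$ and $S>1/2$. Take a graph with $2\varepsilon=\kappa$, and put $y=\kappa\beta$. By (24) and (5),

$$d\big(2\kappa S+4\kappa\gamma^2/m^2\big)\le S-y^2,\qquad S\le1-y^2/2.$$

The left side of the first inequality is at least $4\sqrt{2S}\,p$. Hence

$$4\sqrt2\,p\le\sqrt S-y^2\le1-\tfrac54y^2.$$

Since $y\le\frac23y^2+\frac38$ and $\sqrt{p/2}\le\frac32p+\frac1{12}$, the left side of (22) is at most

$$\tfrac32p+y+\sqrt{p/2}\le3p+\tfrac23y^2+\tfrac{11}{24}\le\tfrac8{15}\big(4\sqrt2\,p+\tfrac54y^2\big)+\tfrac{11}{24}\le\tfrac{119}{120}.\qquad∎$$

**Remark 2.** As $\beta\to0$, condition (22) becomes $p<1$. In this limit the delay bound of [6] is enlarged by a factor of at least $4\sqrt2$ on every family. On the directed $N$-cycle with unit weights, $\lambda_2=4\sin^2(\pi/N)$, so (24) allows only $d=O(N^{-2})$. Theorem 3 allows every $d<m/(2\gamma)$, with a positive $\beta$ independent of $N$.

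## 4. Numerical Examples

The following numbers are evaluations of the proved bounds, not simulations.

The eight-agent example of [6] has $m=16$, $\gamma=50$ and $\beta_i\le0.0023$, and its largest reported value of $\varepsilon$ is $2.894$. We may therefore take $\kappa=\bar\ell=5.8$. The delay used in [6] is at most $1.6\times10^{-5}$.

- For $d=0.05$, the left side of (22) is below $0.95$. The unchanged algorithm thus converges exponentially for delays more than $3000$ times as large as those used in [6].
- For $d=0.04$ and $T=0.025$, we have $\nu\approx0.0532$, and the left side of (12) is below $0.98$. Trigger (9) with zero phases then also guarantees inter-event times of at least $0.025$.

**Table 1** compares the limit $T^*$ of Corollary 1 with the value $\Theta-2d$ obtained by counting sampling as an extra delay of $T/2$.

**Table 1.** Supremum of the attainable inter-event times for $\Theta=1$.

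| $d$ | 0 | 0.1 | 0.2 | 1/3 | 0.36 | 0.4 |
|---|---|---|---|---|---|---|
| $T^*$ | 1 | 0.736 | 0.533 | 1/3 | 0.264 | 0.2 |
| $1-2d$ | 1 | 0.8 | 0.6 | 1/3 | 0.28 | 0.2 |

## 5. Conclusion

For the ZGS algorithm on balanced, uniformly jointly connected digraphs of arbitrary size, inequality (2) describes, up to its boundary, the delays and inter-event times that deterministic causal symmetric triggering can support. Inside this region a local periodic test gives exponential convergence. Strictly outside it, switching among at most three cycles defeats every such rule. The limit is a worst case, so a particular network may tolerate more. The case of equality in (2) is not decided here, nor is the question of whether randomized or asymmetric rules can do better.
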